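# Moderate deviations for stochastic gradient Langevin averages through an approximate eigenfunction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sun's relative Gaussian tail theorem for stochastic gradient Langevin averages normalized by the averaged squared gradient of a Poisson solution. The model assumptions are unchanged: a weakly dissipative drift, conditionally sub-Gaussian gradient noise, and bounded derivatives of the drift, the covariance factor and a nonconstant observable. For step size $\eta$ and horizon $T=m\eta$, the tail ratio tends to one uniformly up to a radius $r\to\infty$ provided that

$$r^4/T\to0,\qquad r^2\eta\to0,\qquad r\eta^\gamma\sqrt T\to0,$$

with $\gamma=1$ for the plain average and $\gamma=2$ for the bias-corrected one. The first condition is weaker than Sun's by a factor $\log(T+e)$. The proof replaces the square root in the denominator by its tangent, writes down an approximate eigenfunction of the resulting Feynman–Kac kernel, and applies Fourier inversion. It uses no tilted diffusion, martingale normal approximation or Malliavin calculus.

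**Contents**

1. Introduction
2. Model and main results
3. One-step expansions and exponential moments
4. The Laplace transform of the linearized statistic
5. Passage to tail probabilities

Appendix A. Coupling and local Poisson estimates

## 1 Introduction

Run stochastic gradient Langevin dynamics (SGLD) for $m$ steps of size $\eta$, and average an observable along the path. The average estimates the invariant mean of a modified diffusion, and the Poisson equation of that diffusion supplies a random normalizer for the error. We ask how far into the tail the normalized error remains Gaussian in the relative sense.

Write $\overline\Phi$ for the standard normal upper tail and $T=m\eta$ for the horizon. At level $r$, relative accuracy tolerates a displacement of the statistic by $o(1/r)$. On events of probability about $\overline\Phi(r)$, the normalizer can have a relative fluctuation of order $r/\sqrt T$. Replacing it by a constant therefore costs $r^3/\sqrt T$ in the logarithm of the tail. Keeping the linear part of its fluctuation reduces the cost to $r^4/T$, and leaves an ordinary additive functional of the chain.

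Theorem 2.2 carries this out under weak dissipativity, sub-Gaussian noise and the smoothness conditions of Assumption 2.1. On the schedules of Corollary 2.3 it reaches $r=o(\eta^{-1/3})$ for the plain average and $r=o(\eta^{-1/2})$ after the first bias correction.

The closest earlier work is that of Sun [Sun26, Theorem 2.2], who proved the same conclusion with $r^4\log(T+e)/T\to0$ in place of $r^4/T\to0$. The assumptions and the bias correction used here are Sun's. Moderate deviations of this kind were obtained before for the Euler–Maruyama scheme by Lu, Tan and Xu [LTX22] and Fan, Hu and Xu [FHX24], and for SGLD by Dai, Fan and Lu [DFL26], on smaller ranges. Chen, Jiang, Lu and Wang [CJLW26] treat strongly convex stochastic gradient descent without injected noise. These four papers apply a martingale moderate-deviation theorem and bound a remainder separately.

Sun reaches larger radii by tilting the full Poisson increment. That argument needs a third-cumulant cancellation, quadratic and quartic occupation bounds, a family of tilted diffusions with their Poisson equations, an implicitly defined tilt, and a martingale Berry–Esseen theorem. It rests on global derivative bounds proved by Malliavin integration by parts. None of these ingredients occurs below. We do not revisit the numerical procedures of [Sun26], which use the explicit global bounds.

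Our proof computes the Laplace transform of the linearized statistic at $z=p+it$, where $x$ is the tail level and $p=\max(1,x)$. To leading order, one step contributes a multiple of $z(z-x)$. This coefficient is bounded at $t=0$, however large $x$ is, so a drift inequality bounds the iterates of the real kernel. Two Poisson correctors for the original diffusion then give an approximate eigenfunction of the complex kernel. Summing its errors along a geometric series gains a factor $(1+t^2)^{-1}$, which is enough for Fourier inversion. Errors are measured against an exponential Lyapunov function, so they may grow polynomially in the state. For this reason textbook interior elliptic estimates give all the regularity we need.

The individual devices are classical. The tangent approximation of the square root is standard for self-normalized sums [JSW03], and the same square is completed in [Sun26, (42)]. The eigenfunction argument is an elementary form of Nagaev's method [Nag57, KM03], with perturbed test functions [PSV77] in place of spectral theory. Damping local errors by the remaining variance is familiar from [Bol82]. For the passage from complex transforms to exact tails, see [CS93]. The sources of the auxiliary estimates are indicated where they are proved.

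Section 2 states the results. Section 3 proves the one-step and exponential-moment bounds, Section 4 computes the Laplace transform, and Section 5 inverts it. Appendix A constructs the Poisson solutions.

## 2 Model and main results

### 2.1 The recursion and its coefficients

Let $d,\ell\ge1$, $\delta>0$ and $x_0\in\mathbb R^d$ be fixed. The chain is

$$X_{k+1}=X_k+\eta b(X_k)+\eta Z(X_k,\zeta_{k+1})+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=x_0. \tag{1}$$

The sequences $(\xi_k)$ and $(\zeta_k)$ are i.i.d. and independent of each other, $\xi_k$ is standard Gaussian in $\mathbb R^d$, and $Z$ is jointly measurable. The following is [Sun26, Assumption 2.1].

**Assumption 2.1.** *The data below do not depend on $\eta$.*

*(i) The drift $b$ is $C^6$ with bounded derivatives of orders $1$ to $6$, and for some $K_1>0$, $K_2\ge0$,*

$$\langle b(y)-b(y'),y-y'\rangle\le-K_1|y-y'|^2+K_2. \tag{2}$$

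*(ii) For some $K$ and all $y,t\in\mathbb R^d$,*

$$\mathbb EZ(y,\zeta)=0,\qquad \mathbb Ee^{t\cdot Z(y,\zeta)}\le e^{K^2(1+|y|^2)|t|^2/2}. \tag{3}$$

*(iii) The covariance $\Sigma(y)$ of $Z(y,\zeta)$ equals $\sigma_0(y)\sigma_0(y)^\top$, where $\sigma_0:\mathbb R^d\to\mathbb R^{d\times\ell}$ is $C^6$ with bounded derivatives of orders $1$ to $6$.*

*(iv) The function $h:\mathbb R^d\to\mathbb R$ is nonconstant and $C^5$, with bounded derivatives of orders $1$ to $5$.*

### 2.2 The normalizer and the bias correction

With independent Brownian motions $B$ and $B'$, the modified diffusion and its generator are

$$d\mathsf X_t=b(\mathsf X_t)\,dt+\sqrt\delta\,dB_t+\sqrt\eta\,\sigma_0(\mathsf X_t)\,dB'_t,\qquad L_\eta=b\cdot\nabla+\tfrac12(\delta I+\eta\Sigma):D^2. \tag{4}$$

For small $\eta$ it has a unique invariant law $\pi_\eta$ (Lemma A.1). Put $\theta_\eta=\pi_\eta h$. Let $f_\eta$ be the unique Lipschitz classical solution of $L_\eta f_\eta=h-\theta_\eta$ with $f_\eta(0)=0$ (Lemma A.2). Set $w_\eta=|\nabla f_\eta|^2$, $\mu_\eta=\pi_\eta w_\eta$ and $a_\eta=\mathcal A_2f_\eta$, where

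$$\mathcal A_2F=\frac12D^2F[b,b]+\frac\delta2\sum_iD^3F[b,e_i,e_i]+\frac{\delta^2}8\sum_{i,l}D^4F[e_i,e_i,e_l,e_l]. \tag{5}$$

For $j\in\{0,1\}$ define

$$Y_m=\frac1m\sum_{k<m}w_\eta(X_k),\qquad W^{(j)}_{m,\eta}=\frac{\eta\sum_{k<m}(h-\theta_\eta+j\eta a_\eta)(X_k)}{\sqrt{\delta TY_m}}, \tag{6}$$

and let $W^{(j)}_{m,\eta}=0$ if $Y_m=0$.

### 2.3 The moderate-deviation range

**Theorem 2.2** (Relative Gaussian tails)**.** *Let Assumption 2.1 hold, let $j\in\{0,1\}$, and put $\gamma=j+1$. Suppose that $\eta\to0$, $T=m\eta\to\infty$ and $r\to\infty$ with*

$$r^4/T\to0,\qquad r^2\eta\to0,\qquad r\eta^\gamma\sqrt T\to0. \tag{7}$$

*Then, for either sign,*

$$\sup_{0\le x\le r}\left|\frac{\mathbb P(\pm W^{(j)}_{m,\eta}>x)}{\overline\Phi(x)}-1\right|\longrightarrow0. \tag{8}$$

*This remains true with $\ge x$ in place of $>x$.*

Since $\log(T+e)\ge1$, Theorem 2.2 contains [Sun26, Theorem 2.2]. The logarithms also disappear from the schedules in [Sun26, Corollary 2.3].

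**Corollary 2.3** (Two schedules)**.** *Under Assumption 2.1, with $\eta\to0$ and $r\to\infty$, the limit (8) holds in each of the cases*

$$j=0,\quad T\asymp\eta^{-4/3},\quad r=o(\eta^{-1/3});\qquad\qquad j=1,\quad T\asymp\eta^{-2},\quad r=o(\eta^{-1/2}).$$

*Proof.* The three quantities in (7) have orders $(r\eta^{1/3})^4$, $r^2\eta$, $r\eta^{1/3}$ in the first case and $(r^2\eta)^2$, $r^2\eta$, $r\eta$ in the second. □

## 3 One-step expansions and exponential moments

Fix a sequence $(\eta,m,r)$ satisfying (7), and drop the subscript $\eta$. All estimates are asserted far enough along this sequence. Constants $c,C>0$ do not depend on $\eta,m,r$, the state $y$ or the tail level $x$. Put

$$\lambda=r/\sqrt T,\qquad \varepsilon=r\lambda+r\sqrt\eta+r\eta^\gamma\sqrt T. \tag{9}$$

Condition (7) says that $\varepsilon\to0$. In particular $T\le\eta^{-4}$, and

$$\eta\le\varepsilon\le1\le r,\qquad m\le\eta^{-5},\qquad r^2/m=\lambda^2\eta,\qquad r(\eta+\lambda^2)\le\varepsilon/r. \tag{10}$$

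Write $\langle y\rangle=1+|y|$ and $\mathsf B=\{y:|y|\le\eta^{-1/2}\}$. Call a family $F=F_\eta$ of real $C^6$ functions *regular* if $F(0)=0$, $|\nabla F|\le C$ on $\mathbb R^d$, and for every fixed $N$,

$$|D^kF(y)|\le C_N\langle y\rangle^{k-1},\qquad 1\le k\le6,\quad |y|\le N\eta^{-1/2}. \tag{11}$$

By Lemma A.2, $f$ is regular, and there are regular $u,v$ with

$$Lu=w-\mu,\qquad Lv=\delta\nabla f\cdot\nabla u-\nu,\qquad \nu=\delta\,\pi(\nabla f\cdot\nabla u). \tag{12}$$

The function $w$ and the numbers $\theta,\mu,\nu$ are uniformly bounded, and $\mu\ge c$ by Lemma A.3. On $\mathsf B$ we have $\eta\langle y\rangle^2\le4$, and $|a|\le C\langle y\rangle^3$ by (5) and (11). Hence

$$g:=h-\theta+j\eta a\quad\text{satisfies}\quad |g(y)|\le C\langle y\rangle\ \text{ on }\mathsf B. \tag{13}$$

The symbol $O_*(\beta)$ denotes a function of $y\in\mathsf B$ whose modulus is at most $C\beta\langle y\rangle^C$. The exponent of $\langle y\rangle$ never matters.

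### 3.1 Moments of one step

Under $\mathbb E_y$ the chain starts at $y$. Write

$$\Delta=X_1-y,\qquad \Delta_F=F(X_1)-F(y),\qquad \Gamma=|\Delta|+\sqrt\eta.$$

The next lemma is a coarser form of the local calculations in [Sun26, Section 3].

**Lemma 3.1** (One-step estimates)**.** *There is $c_0>0$ such that, with $V(y)=e^{c_0|y|^2}$, the following hold for $y\in\mathsf B$. For fixed $k,s\ge0$,*

$$\mathbb E_y[\Gamma^ke^{s\Gamma}]\le C_{k,s}\eta^{k/2},\qquad \mathbb E_yV(X_1)^2\le V(y)^2e^{\eta(C-c|y|^2)}. \tag{14}$$

*For regular $F$ and $G$,*

$$\mathbb E_y\Delta_F=\eta LF+\eta^2\mathcal A_2F+O_*(\eta^3),\qquad |\mathbb E_y\Delta_F|\le C\eta\langle y\rangle, \tag{15}$$

$$\mathbb E_y[\Delta_F\Delta_G]=\eta\delta\,\nabla F\cdot\nabla G+O_*(\eta^2). \tag{16}$$

*Proof.* By (3), the vector $\Xi=\Delta-\eta b(y)$ satisfies $\mathbb E_ye^{t\cdot\Xi}\le e^{A\eta|t|^2/2}$ on $\mathsf B$, where $A=\delta+2K^2$. Use $e^{s|q|^2}=\mathbb Ee^{\sqrt{2s}\,q\cdot\xi'}$ for an independent standard Gaussian $\xi'$, and integrate over $\Xi$ first. For deterministic $y'$ and $0\le2sA\eta<1$, this gives

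$$\mathbb E_ye^{s|y'+\Xi|^2}\le(1-2sA\eta)^{-d/2}\exp\frac{s|y'|^2}{1-2sA\eta}.$$

The choice $y'=\eta b(y)$, $s=1/(4A\eta)$ yields $\mathbb E_ye^{|\Delta|^2/(4A\eta)}\le C$, and hence the first bound in (14). For the second take $y'=y+\eta b(y)$ and $s=2c_0=K_1/(4A)$. By (2) and the linear growth of $b$, we have $|y'|^2\le(1-K_1\eta)|y|^2+C\eta$. It remains to note that $(1-K_1\eta)/(1-K_1\eta/2)\le1-K_1\eta/2$.

For $y\in\mathsf B$, $1\le k\le6$ and every value of $\Delta$,

$$\Big|\Delta_F-\sum_{1\le i<k}\frac1{i!}D^iF(y)[\Delta^{\otimes i}]\Big|\le C\langle y\rangle^{k-1}|\Delta|^k. \tag{17}$$

If $\langle y\rangle|\Delta|\le1$, this is Taylor's theorem with (11). Otherwise each term on the left is separately bounded by the right side, because $|\Delta_F|\le C|\Delta|$. The case $k=2$ gives the second assertion of (15).

Now take $k=6$. The remainder has mean $O_*(\eta^3)$. In the polynomial substitute $\Delta=\sqrt{\eta\delta}\,\xi+\eta(b+Z)$. A term with $i$ factors $\sqrt{\eta\delta}\,\xi$ and $l$ factors $\eta(b+Z)$ has mean zero for odd $i$, and mean $O_*(\eta^{i/2+l})$ for even $i$. The pairs $(i,l)=(0,1),(2,0),(0,2)$ contribute $\eta LF+\frac12\eta^2D^2F[b,b]$. The pairs $(2,1)$ and $(4,0)$ contribute $\eta^2$ times the other two terms of (5). All remaining pairs contribute $O_*(\eta^3)$. This proves (15).

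Finally, multiply the expansions (17) of $\Delta_F$ and $\Delta_G$ with $k=3$. The product is $(\nabla F\cdot\Delta)(\nabla G\cdot\Delta)$, plus a cubic form in $\Delta$, plus a remainder of mean $O_*(\eta^2)$. By the same parity rule, the first term has mean $\eta\delta\nabla F\cdot\nabla G+O_*(\eta^2)$ and the cubic form has mean $O_*(\eta^2)$. □

### 3.2 Growth of a killed kernel

For a real or complex function $J(y,y')$, define

$$Q_J\psi(y)=\mathbf 1_{\mathsf B}(y)\,\mathbb E_y\big[e^{J(y,X_1)}\psi(X_1)\big].$$

With $\Omega_k=\{X_0,\dots,X_{k-1}\in\mathsf B\}$, the Markov property gives

$$Q_J^k\psi(x_0)=\mathbb E\Big[e^{\sum_{i<k}J(X_i,X_{i+1})}\psi(X_k);\ \Omega_k\Big]. \tag{18}$$

**Lemma 3.2** (Growth bound)**.** *Let $J(y,y')=\kappa\{F(y')-F(y)\}+\eta g_0(y)$, where $F$ is regular, $\kappa$ and $g_0$ are real, $|\kappa|\le C$, and $|g_0(y)|\le C\langle y\rangle$ on $\mathsf B$. If $Q_J1\le1+\alpha V/m$ for some $\alpha\ge0$, then*

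$$Q_J^kV(x_0)\le Ce^{C\alpha},\qquad 0\le k\le m,$$

*with $C$ independent of $\alpha$.*

*Proof.* On $\mathsf B$ we have $|J|\le C\Gamma$. By (14) and (15),

$$\mathbb E_ye^{2J}\le1+2\mathbb E_yJ+2\mathbb E_y[J^2e^{2|J|}]\le1+C\eta\langle y\rangle.$$

Cauchy–Schwarz and (14) now give

$$Q_JV\le Ve^{\eta(C-c|y|^2)}\le(1-\eta)V+C\eta.$$

For the last step, the exponential factor is at most $e^{-2\eta}\le1-\eta$ outside a fixed ball, and inside that ball $V$ is bounded.

Put $n_k=Q_J^kV(x_0)$, $s_k=Q_J^k1(x_0)$ and $s_k^*=\max_{i\le k}s_i\ge1$. Then

$$n_{k+1}\le(1-\eta)n_k+C\eta s_k,\qquad s_{k+1}\le s_k+\alpha n_k/m.$$

The first inequality implies $n_k\le V(x_0)+Cs_k^*\le Cs_k^*$. The second then implies $s_{k+1}^*\le(1+C\alpha/m)s_k^*$, so that $s_m^*\le e^{C\alpha}$. □

### 3.3 Localization and the size of the normalizer

**Lemma 3.3** (A likely event)**.** *There is an event $\mathcal G\subset\Omega_m$ with $\mathbb P(\mathcal G^c)\le Ce^{-r^2}$ on which*

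$$|X_m|\le Cr,\qquad |Y_m/\mu-1|\le C(\eta+\lambda). \tag{19}$$

*Proof.* Lemma 3.2 with $J=0$ gives $\mathbb E[V(X_k);\Omega_k]\le C$ for $k\le m$. Summing over the first exit time from $\mathsf B$, we obtain

$$\mathbb P(\Omega_m^c)\le Cme^{-c_0/\eta}\le e^{-r^2},$$

since $m\le\eta^{-5}$ and $r^2\eta\to0$. Also $\mathbb P(\Omega_m,\ c_0|X_m|^2>r^2)\le Ce^{-r^2}$.

Next take $J(y,y')=\pm\lambda\{u(y')-u(y)-\eta(w(y)-\mu)\}$. By (12) and (15), $\mathbb E_yJ=O_*(\lambda\eta^2)$, and $|J|\le C\lambda\Gamma$. Thus $Q_J1=1+O_*(\lambda\eta^2+\lambda^2\eta)$ on $\mathsf B$. Lemma 3.2 applies with $\alpha=C\lambda T(\eta+\lambda)$. Writing $S=u(X_m)-u(x_0)-T(Y_m-\mu)$, we get

$$\mathbb E[e^{\pm\lambda S};\Omega_m]\le Ce^{C\lambda T(\eta+\lambda)}.$$

Since $\lambda T(\eta+\lambda)\ge r^2$, Markov's inequality gives $|S|\le(C+1)T(\eta+\lambda)$ on $\Omega_m$, outside an event of probability $Ce^{-r^2}$. When $|X_m|\le Cr$, the boundary term in $S$ is at most $Cr\le CT\lambda$. This proves (19). □

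## 4 The Laplace transform of the linearized statistic

### 4.1 Linearizing the denominator

Put $\sigma=\sqrt{\delta\mu T}$ and $W=W^{(j)}_{m,\eta}$. For $0\le x\le r$ define

$$J_x(y,y')=\frac{\eta g(y)-f(y')+f(y)}\sigma-\frac{x\,w(y)}{2m\mu},\qquad U_x=\frac x2+\sum_{k<m}J_x(X_k,X_{k+1}). \tag{20}$$

If $Y_m>0$, then $\sigma^{-1}\eta\sum_{k<m}g(X_k)=W\sqrt{Y_m/\mu}$. Consequently

$$\sqrt{Y_m/\mu}\,(W-x)=U_x-x+\frac{f(X_m)-f(x_0)}\sigma+\frac x2\Big(\sqrt{Y_m/\mu}-1\Big)^2. \tag{21}$$

The last two terms are $o(1/r)$ on $\mathcal G$. It will therefore suffice to find the tail of $U_x$ near $x$.

### 4.2 An approximate eigenfunction

Fix $M\ge1$. In the rest of this section constants may depend on $M$. Let $p=\max(1,x)$ and $z=p+it$ with $|t|\le Mp$. Abbreviate $Q_z=Q_{zJ_x}$, and set

$$\kappa=\frac z\sigma,\qquad \omega=\frac{z(z-x)}2,\qquad \omega'=\omega\Big(1+\frac{\kappa\nu}\mu\Big),\qquad \phi=1-\frac\omega{\mu T}(u+\kappa v).$$

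Since $|z|\le Cr$ and $|z-x|\le1+|t|$,

$$|\kappa|\le C\lambda,\qquad |\omega|\le Cr(1+|t|)\le Cr^2,\qquad |\phi(y)-1|\le C\lambda^2\langle y\rangle\ \text{ on }\mathbb R^d. \tag{22}$$

**Lemma 4.1** (Approximate eigenfunction)**.** *On $\mathsf B$,*

$$Q_z1=1+\frac{\omega w}{m\mu}+O_*(\varepsilon/m). \tag{23}$$

*On all of $\mathbb R^d$,*

$$|Q_z\phi-e^{\omega'/m}\phi|\le\frac Cm\big\{\varepsilon+|\omega|(\eta+\lambda^2)\big\}V. \tag{24}$$

*Proof.* Let $y\in\mathsf B$. By (13), $zJ_x(y,X_1)$ equals $-\kappa\Delta_f$ plus a nonrandom term of modulus at most $C\lambda\eta\langle y\rangle$. In particular $|zJ_x|\le C\lambda\Gamma$. By (15), $\mathbb E_y\Delta_f=\eta g+O_*(\eta^{1+\gamma})$. Since $\kappa^2\eta\delta=z^2/(m\mu)$, Lemma 3.1 yields

$$\begin{aligned}
\mathbb E_y[zJ_x]&=-\frac{zx\,w}{2m\mu}+O_*(\lambda\eta^{1+\gamma}),\\
\mathbb E_y[(zJ_x)^2]&=\frac{z^2w}{m\mu}+O_*(\lambda^2\eta^2),\\
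\mathbb E_y\big[|zJ_x|^3e^{|zJ_x|}\big]&\le C\lambda^3\eta^{3/2}.
\end{aligned}$$

Multiplied by $m$, the three error scales are $r\eta^\gamma\sqrt T$, $r^2\eta$ and $(r\lambda)(r\sqrt\eta)$. Each is at most $\varepsilon$, so expanding the exponential proves (23). By (10) and (22), it follows that $Q_z1=1+O_*(\lambda^2\eta)$.

For regular $F$ we have

$$Q_zF=F\,Q_z1+\mathbb E_y\Delta_F+\mathbb E_y[zJ_x\Delta_F]+O(\lambda^2\eta^{3/2}).$$

Hence, by (15) and (16),

$$Q_zF=F+\eta\,(LF-\kappa\delta\,\nabla f\cdot\nabla F)+O_*\big(\eta(\eta+\lambda^2)\big).$$

Apply this to $u$ and $v$. By (12), the two terms containing $\nabla f\cdot\nabla u$ cancel, and

$$Q_z(u+\kappa v)=u+\kappa v+\eta\,(w-\mu-\kappa\nu)+O_*\big(\eta(\eta+\lambda^2)\big).$$

Multiply by $\omega/(\mu T)$ and subtract from (23). Now $w$ cancels:

$$Q_z\phi=\phi+\frac{\omega'}m+O_*\Big(\frac{\varepsilon+|\omega|(\eta+\lambda^2)}m\Big).$$

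On the other hand, (22) and $|\omega'|/m\le C\lambda^2\eta$ give

$$e^{\omega'/m}\phi=\phi+\frac{\omega'}m+O_*(|\omega|\lambda^2/m).$$

Every fixed power of $\langle y\rangle$ is at most $CV$, so (24) holds on $\mathsf B$. Off $\mathsf B$ we have $Q_z\phi=0$ and $\eta|y|^2>1$. There

$$|e^{\omega'/m}\phi|\le C\langle y\rangle\le C\eta^6\langle y\rangle^{13}\le C\varepsilon V/m$$

by (10). □

### 4.3 Summing the errors

**Proposition 4.2** (The Laplace transform)**.** *Uniformly in $0\le x\le r$ and $|t|\le Mp$,*

$$\Big|\mathbb E[e^{zU_x};\Omega_m]-e^{z^2/2}\Big|\le C\varepsilon\,e^{p^2/2}\Big(\frac1{1+t^2}+\frac1r\Big). \tag{25}$$

*Proof.* We have $0\le p(p-x)\le1$. Thus (23) at $t=0$ gives $Q_p1\le1+CV/m$, and Lemma 3.2 gives $Q_p^kV(x_0)\le C$ for $k\le m$. Since $|Q_z\psi|\le Q_p|\psi|$,

$$|Q_z^k\psi(x_0)|\le C\sup(|\psi|/V),\qquad 0\le k\le m. \tag{26}$$

Next, $\operatorname{Re}\omega=\frac12\{p(p-x)-t^2\}\le\frac12(1-t^2)$. By (22),

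$$|\omega'-\omega|\le C\lambda r(1+|t|)\le C\varepsilon(1+|t|).$$

As $\varepsilon\to0$, both $\omega$ and $\omega'$ eventually have real part at most $1-t^2/4$. Using also $1+t^2\le Cm$, we obtain

$$|e^{\omega'}-e^\omega|\le\frac{C\varepsilon}{1+t^2},\qquad \frac1m\sum_{k<m}|e^{k\omega'/m}|\le\frac em+e\int_0^1e^{-st^2/4}\,ds\le\frac C{1+t^2}. \tag{27}$$

Now telescope:

$$Q_z^m\phi-e^{\omega'}\phi=\sum_{k<m}e^{k\omega'/m}\,Q_z^{m-1-k}\big(Q_z\phi-e^{\omega'/m}\phi\big).$$

By (24), (26) and (27), the modulus of this function at $x_0$ is at most

$$C\,\frac{\varepsilon+|\omega|(\eta+\lambda^2)}{1+t^2}\le\frac{C\varepsilon}{1+t^2}+Cr(\eta+\lambda^2).$$

By (22) and (26), replacing $\phi$ by $1$ in $Q_z^m\phi(x_0)-e^{\omega'}\phi(x_0)$ costs at most $C\lambda^2$. Together with (10) and (27), this gives

$$|Q_z^m1(x_0)-e^\omega|\le C\varepsilon\Big(\frac1{1+t^2}+\frac1r\Big).$$

Multiply by $e^{zx/2}$, whose modulus is at most $e^{p^2/2}$. By (18) and (20), the first term becomes $\mathbb E[e^{zU_x};\Omega_m]$. The second becomes $e^{z^2/2}$. □

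## 5 Passage to tail probabilities

### 5.1 An inversion lemma

We place the truncated exponential between two functions with compactly supported Fourier transforms. This is a standard Tauberian device. Graham and Vaaler [GV81] found the optimal pair, but a rough construction is enough here.

**Lemma 5.1** (From transforms to tails)**.** *Consider sequences of real random variables $U$, events $\Omega$, and real numbers $p\ge1$ and $q$, with $q-p$ bounded and $\mathbb E[e^{pU};\Omega]<\infty$. Suppose that for every fixed $M$,*

$$e^{-p^2/2}\int_{-Mp}^{Mp}\Big|\mathbb E[e^{(p+it)U};\Omega]-e^{(p+it)^2/2}\Big|\,dt\longrightarrow0. \tag{28}$$

*Then $\mathbb P(U>q,\ \Omega)/\overline\Phi(q)\to1$.*

*Proof.* Let $H(s)=e^{-s}\mathbf 1_{\{s>0\}}$ and fix $\beta>0$. Smoothing the jump gives Schwartz functions $S_-\le H\le S_+$ with $\int(S_+-S_-)\le\beta$. The function

$$k(s)=\frac{\sin^2s}{s^2}+\frac{\sin^2(s+1)}{(s+1)^2}\ge\frac c{1+s^2}$$

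is integrable and has compactly supported Fourier transform. Functions with compactly supported Fourier transform are dense in Schwartz space, so we may choose real ones with $|\widetilde S_\pm-S_\pm|\le\beta k$. Then $H_\pm=\widetilde S_\pm\pm\beta k$ satisfy

$$H_-\le H\le H_+,\qquad \int(H_+-H_-)\le C\beta,\qquad H_\pm(s)=\int_{-M}^M\widehat H_\pm(\tau)e^{i\tau s}\,d\tau,$$

where $M$ and the bounded functions $\widehat H_\pm$ depend only on $\beta$.

The indicator of $(q,\infty)$ therefore lies between the two functions

$$I_\pm(s)=e^{p(s-q)}H_\pm(p(s-q))=\frac1p\int_{-Mp}^{Mp}\widehat H_\pm(t/p)\,e^{(p+it)(s-q)}\,dt.$$

Let $\mathcal N$ be standard normal and put $E=p^{-1}e^{p^2/2-pq}$. Fubini's theorem and (28) give

$$\mathbb E[I_\pm(U);\Omega]-\mathbb EI_\pm(\mathcal N)=o(E).$$

Since $e^{ps-s^2/2}\le e^{p^2/2}$, we also have $\mathbb E(I_+-I_-)(\mathcal N)\le C\beta E$. Hence

$$|\mathbb P(U>q,\ \Omega)-\overline\Phi(q)|\le(C\beta+o(1))E.$$

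Finally, $E=p^{-1}e^{(p-q)^2/2}e^{-q^2/2}\le C\,\overline\Phi(q)$, as one sees by integrating the normal density over $[q,q+1/p]$. Let $\beta\to0$. □

### 5.2 Proof of the main theorem

*Proof of Theorem 2.2.* It suffices to prove convergence of the ratio along an arbitrary sequence $x\in[0,r]$. Let $p=\max(1,x)\le r$. By (25), the expression in (28) for $U=U_x$ and $\Omega=\Omega_m$ is at most $C_M\varepsilon\to0$.

On $\mathcal G$ we have $Y_m>0$. By (19), the last two terms of (21) have total modulus less than

$$\varrho=C\{\lambda+r(\eta+\lambda)^2\},\qquad\text{where } r\varrho\le C(\varepsilon+\varepsilon^2)\to0.$$

It follows that

$$\begin{aligned}
\mathbb P(U_x>x+\varrho,\ \Omega_m)-\mathbb P(\mathcal G^c)&\le\mathbb P(W>x)\le\mathbb P(W\ge x)\\
&\le\mathbb P(U_x>x-\varrho,\ \Omega_m)+\mathbb P(\mathcal G^c).
\end{aligned}$$

By Lemma 5.1, the probabilities involving $U_x$ equal $(1+o(1))\overline\Phi(x\pm\varrho)$. This is $(1+o(1))\overline\Phi(x)$, because $|(\log\overline\Phi)'(s)|\le C(1+|s|)$ and $r\varrho\to0$. Moreover $\mathbb P(\mathcal G^c)\le Ce^{-r^2}=o(\overline\Phi(r))$. This proves both versions of (8) for the upper tail.

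Replacing $h$ by $-h$ preserves Assumption 2.1 and changes $W$ to $-W$, which gives the lower tail. □

## A Coupling and local Poisson estimates

This appendix does not use the estimates of Sections 3–5. Let $\mathcal P_t=\mathcal P_t^\eta$ be the semigroup of (4). Throughout, $\eta\ge0$ is small and constants are uniform in $\eta$. In particular we may assume

$$\eta\|\sigma_0(y)-\sigma_0(y')\|_{\rm HS}^2\le K_1|y-y'|^2.$$

### A.1 An integrated coupling bound

We use reflection coupling with a concave function of the distance [LR86, Ebe16]. As in [Sun26, Lemma A.1], only the additive noise is reflected.

**Lemma A.1** (Invariant law and coupling)**.** *The diffusion (4) has a unique invariant law $\pi$, and $\int|y|^2\,d\pi\le C$. If $\varphi$ is continuous and $|\varphi(y)-\varphi(y')|\le A(1+|y-y'|)$ for all $y,y'$, then*

$$\int_0^\infty|\mathcal P_t\varphi(y)-\mathcal P_t\varphi(y')|\,dt\le CA|y-y'|,\qquad \int_0^\infty|\mathcal P_t\varphi(y)-\pi\varphi|\,dt\le CA\langle y\rangle. \tag{29}$$

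*Proof.* By (2), $L|y|^2\le C-c|y|^2$, so $\sup_t\mathbb E_y|\mathsf X_t|^2\le|y|^2+C$. The Krylov–Bogolyubov construction gives an invariant law $\pi$ with the stated moment bound.

Run copies from $y\ne y'$ with the same $B'$. Reflect $B$ in the hyperplane orthogonal to their difference until they meet at time $\tau$, and let them coincide afterwards. Before $\tau$, their distance $\rho_t$ has quadratic variation rate at least $4\delta$. By Itô's formula its drift is at most

$$\min\{\|Db\|_\infty\,\rho,\ K_2/\rho-K_1\rho\}+K_1\rho/2\le C_0-K_1\rho/2,$$

where $C_0=\|Db\|_\infty+K_1+K_2$. Let $\psi(\rho)=\rho+C_1(1-e^{-\beta\rho})$ with $2\delta\beta=C_0+1$. This function is increasing and concave. The drift of $\psi(\rho_t)$ is therefore at most

$$2\delta\psi''+(C_0-K_1\rho/2)\psi'\le C_0-K_1\rho/2-C_1\beta e^{-\beta\rho}\le-\frac{K_1}4(1+\rho)$$

when $C_1$ is large. Stop when $\rho_t$ leaves $(1/n,n)$ and let $n\to\infty$. This gives

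$$\mathbb E\int_0^\tau(1+\rho_t)\,dt\le C\psi(|y-y'|)\le C|y-y'|,$$

which implies the first bound in (29). Integrating in $y'$ against $\pi$ gives the second.

For bounded continuous $\varphi$, it follows that $t^{-1}\int_0^t\mathcal P_s\varphi\,ds\to\pi\varphi$ pointwise and boundedly. Integrating against any invariant law shows that this law is $\pi$. □

### A.2 Regular Poisson solutions

We use the following classical facts [GT01, Theorems 6.2, 6.13, 6.17 and Problem 6.1]. Let $\mathcal L$ be a uniformly elliptic second-order operator without zeroth-order term on an open ball $O$. Suppose its coefficients and a function $\varphi$ belong to $C^5(\overline O)$.

- For continuous boundary data, $\mathcal LF=\varphi$ has a solution in $C(\overline O)\cap C^6(O)$.
- If $O$ is the unit ball, every such solution satisfies
$$\max_{k\le6}|D^kF(0)|\le C\big(\sup\nolimits_O|F|+\|\varphi\|_{C^5(\overline O)}\big). \tag{30}$$
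Here $C$ depends only on $d$, the ellipticity constant and the $C^5$ norms of the coefficients.

We apply (30) on balls of radius $1/\langle y\rangle$, following Gurvich [Gur14]. Interior Schauder estimates are also used for SGLD in [DFL26].

**Lemma A.2** (Existence and regularity)**.** *Let $\varphi=\varphi_\eta\in C^5(\mathbb R^d)$ satisfy $|\varphi(y)-\varphi(y')|\le C(1+|y-y'|)$. Suppose also that, for every fixed $N$,*

$$|D^k\varphi(y)|\le C_N\langle y\rangle^k,\qquad 1\le k\le5,\quad |y|\le N\eta^{-1/2}.$$

*Then $LF=\varphi-\pi\varphi$ has a unique Lipschitz $C^2$ solution with $F(0)=0$, and this solution is regular. The hypotheses hold for $\varphi=h$, and for $\varphi=\nabla F_1\cdot\nabla F_2$ whenever $F_1,F_2$ are regular.*

*Proof.* By (29), the function $F=-\int_0^\infty(\mathcal P_t\varphi-\pi\varphi)\,dt$ is well defined and $C$-Lipschitz. Subtract $F(0)$. The semigroup property gives $\mathcal P_sF-F=\int_0^s(\mathcal P_t\varphi-\pi\varphi)\,dt$, so

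$$F(\mathsf X_t)-\int_0^t(\varphi-\pi\varphi)(\mathsf X_s)\,ds$$

is a martingale. On any ball, solve $LF^\circ=\varphi-\pi\varphi$ with boundary data $F$. The exit time from the ball has finite mean. Optional stopping for $F$ and Itô's formula for $F^\circ$ show that $F=F^\circ$ in the ball. Thus $F$ is $C^6$ and solves the equation.

The difference of two Lipschitz $C^2$ solutions is fixed by every $\mathcal P_t$, by Itô's formula. By (29) it is constant. This proves uniqueness.

Let $|y|\le N\eta^{-1/2}$ and $s=1/\langle y\rangle$. On the unit ball, $\widetilde F(q)=\{F(y+sq)-F(y)\}/s$ is bounded by $C$ and satisfies

$$\tfrac12\big(\delta I+\eta\Sigma(y+sq)\big):D^2\widetilde F+s\,b(y+sq)\cdot\nabla\widetilde F=s\,(\varphi-\pi\varphi)(y+sq).$$

The ellipticity constant is at least $\delta/2$. The coefficients and the right side have $C^5$ norms at most $C_N$. Indeed, $\eta\langle y\rangle^2\le C_N$, the functions $b$, $\sigma_0$ and $\varphi-\pi\varphi$ grow at most linearly, and each derivative in $q$ brings a factor $s$. By (30),

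$$|D^kF(y)|=s^{1-k}|D^k\widetilde F(0)|\le C_N\langle y\rangle^{k-1},$$

which is (11).

For $h$, the hypotheses follow from Assumption 2.1(iv). The function $\nabla F_1\cdot\nabla F_2$ is bounded, and its derivatives are controlled by (11) and the Leibniz rule. □

### A.3 Positivity of the mean energy

The last step is a compactness argument, as in [Sun26, Lemma A.3].

**Lemma A.3** (Nondegeneracy)**.** *We have $\liminf_{\eta\to0}\mu_\eta>0$.*

*Proof.* Suppose that $\mu_\eta\to0$ along a sequence $\eta\to0$. By Lemmas A.1 and A.2, we may pass to a subsequence on which $\pi_\eta\to\pi_*$ weakly, $\theta_\eta\to\theta_*$, and $f_\eta\to f_*$ in $C^2_{\rm loc}$. Then $L_0f_*=h-\theta_*$. Since the gradients are uniformly bounded, $\pi_*|\nabla f_*|^2=0$.

For bounded Lipschitz $\varphi$, Gronwall's inequality gives $\mathcal P_1^\eta\varphi\to\mathcal P_1^0\varphi$ locally uniformly. Hence $\pi_*=\pi_*\mathcal P_1^0$. At $\eta=0$ the endpoint $\mathsf X_1$ is a continuous function of the driving path and can be steered to any point. So $\mathcal P_1^0(y,\cdot)$ charges every ball, and $\pi_*$ has full support. It follows that $\nabla f_*\equiv0$ and $h\equiv\theta_*$, contrary to Assumption 2.1(iv). □
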